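\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\rNS}{\rho_{\mathtt{NS}}}
\newcommand{\rSNS}{\rho_{\mathtt{SNS}}}
\newcommand{\dv}{d_{\mathtt{var}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title{Limits of Nonsignalling Multiprover Parallel Repetition with Uniform Queries}
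\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exponent in the nonsignalling multiprover parallel repetition theorem depends on the query distribution through an implicit constant. We show how far this dependence can be removed for independent uniform queries. For $m\ge3$ provers with $N\ge3$ queries each and nonsignalling value at most $1-\ep$, where $\ep$ is small in terms of $m$, the worst-case exponent is $\ep^2/N^{m-1}$ up to factors depending only on $m$. If the number of responses is bounded, there is a positive exponent independent of $N$. However, already for three provers with $32$ responses each, it is limited by the constant of the triangle removal lemma, and so is not polynomial in $\ep$.
\end{abstract}

\section{Introduction}
A parallel repetition theorem is most useful when its exponent does not deteriorate with the size of the game. For two provers, the exponent of Raz~\cite{Raz98} depends only on the gap $\ep$ between the value and $1$ and on the length of the responses. For two nonsignalling provers, the exponent of Holenstein~\cite{Hol09} is of order $\ep^2$ with no further dependence, and this order is optimal~\cite{KR10}. For three nonsignalling provers, the value need not decay at all~\cite{HY19}. It does decay exponentially if the query distribution has full support~\cite{BFS14,ARV16,LW16}, and Tyagi and Watanabe~\cite{TW19} gave a proof of this by a change of measure.

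All of these results for full support contain a constant that comes from the sensitivity of a linear program. Some dependence on the query distribution is unavoidable, since the counterexample of~\cite{HY19} can be perturbed to have full support. But its queries are strongly correlated. With independent queries, classical and entangled provers obey bounds whose exponents are polynomial in $\ep$ and in the reciprocal of the response length~\cite{CWY15,DHVY17}. One might expect the same of nonsignalling provers.

We show that this is false even for uniform queries, and we find what holds instead. With $m\ge3$ provers and $N\ge 3$ queries each, the worst-case exponent for small $\ep$ is $\Theta_m(\ep^2/N^{m-1})$. One half of this result is a construction. The other is a repetition theorem for all games with full support, with an explicit constant that does not involve the responses. We then bound the number of responses. The dependence on $N$ disappears, but for a large enough bound the resulting theorem implies the simplex removal lemma for hypergraphs. Behrend's construction therefore rules out any exponent that is polynomial in $\ep$ and independent of $N$. A different link with extremal combinatorics, concerning classical provers with correlated queries and unbounded responses, was found in~\cite{HHR16}.

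Section~\ref{s:review} recalls the setting and gives a first example. Our results are stated in Section~\ref{s:results} and proved in Sections~\ref{s:upper}--\ref{s:removal}. We close with some open questions.

{\em Notation.} Let $[N]=\{1,\dots,N\}$ and $\cM=[m]$. For $x=(x_1,\dots,x_m)$, write $x_\cA=(x_i,i\in\cA)$; the subscript $-k$ stands for $\cM\setminus\{k\}$. For a real function $R(u_\cB|\cdot)$ and $\cA\subseteq\cB$, we denote by $R(u_\cA|\cdot)$ its sum over $u_{\cB\setminus\cA}$. The positive and negative parts of $R$ are $R^+$ and $R^-$. Logarithms are natural, $D$ is the KL divergence, and $\dv$ is half the $\ell_1$ distance.

\section{Nonsignalling Parallel Repetition Theorem}\label{s:review}
An $m$-prover game $G=(P,\omega)$ consists of a distribution $P$ on a finite set $\cX=\prod_i\cX_i$ and a predicate $\omega:\cX\times\cU\to\{0,1\}$, where $\cU=\prod_i\cU_i$ is finite. The query $X$ is drawn from $P$, prover $i$ receives $X_i$ and returns $U_i$, and the provers win if $\omega(X,U)=1$. We call $G$ {\em uniform of size $N$} if $P$ is uniform on $[N]^m$.

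\begin{definition}[Strategies]
A channel $p(u|x)$ is {\em nonsignalling} if, for every $\cA\subseteq\cM$, $p(u_\cA|x)$ depends on $x$ only through $x_\cA$. A nonnegative function $p(u|x)$ is {\em sub-nonsignalling}~\cite{LW16} if for every $\cA\subsetneq\cM$ there is a channel $Q_\cA$ with $p(u_\cA|x)\le Q_\cA(u_\cA|x_\cA)$ for all $u_\cA,x$. Here $Q_\emptyset=1$.
\end{definition}

The maxima of $\sum_{x,u}P(x)p(u|x)\omega(x,u)$ over these two classes are denoted by $\rNS(G)\le\rSNS(G)$. When $n$ independent copies are played in parallel and at least $n\Delta$ must be won, the values are denoted by $\rNS(G^n,\Delta)$ and $\rSNS(G^n,\Delta)$. The {\em exponent} of $G$ is
\[
E(G):=\lim_{n\to\infty}-\frac1n\ln\rNS(G^n,1).
\]
By supermultiplicativity the limit exists, and it is the largest $E$ such that $\rNS(G^n,1)\le e^{-nE}$ for all $n$.

\begin{theorem}[\cite{LW16}; see also {\cite[Theorem 4]{TW19}}]\label{t:known}
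There is a constant $C_m=O(4^m)$ such that, for every $m$-prover game and every $\nu>0$,
\[
\rSNS\big(G^n,\rSNS(G)+\nu\big)\le\exp(-n\nu^2/C_m).
\]
\end{theorem}

For games with full support, both papers pass to nonsignalling strategies through an inequality of the form
\begin{align}\label{e:Gamma}
1-\rNS(G)\le\Gamma\,\big(1-\rSNS(G)\big),
\end{align}
where $\Gamma$ is a sensitivity constant taken from~\cite{BFS14,ARV16}. If $\rNS(G)\le1-\ep$, this gives $E(G)\ge\ep^2/(C_m\Gamma^2)$. For two provers one can take $\Gamma=1$~\cite{LW16}. The following example shows that for three provers $\Gamma$ is unbounded even on uniform games.

\begin{example}[Hidden anticorrelation]\label{ex:first}
Let $N=2^d-1$ with $d\ge2$, and fix a bijection $\phi:\ZZ_N\to\FF_2^d\setminus\{0\}$. The query is uniform on $\ZZ_N^3$ and the responses lie in $\FF_2^d$. Put
\begin{gather*}
c_{12}=\phi(x_1-x_2),\qquad c_{13}=\phi(2x_1+x_3),\\
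c_{23}=\phi(-2x_2-x_3).
\end{gather*}
The verifier tests $\langle c_{ij},u_i+u_j\rangle=1$ for all three pairs.

If $x_1+x_2+x_3=0$, the vectors $c_{ij}$ coincide and the tests are contradictory, as in the anticorrelation game of~\cite{ARV16,HY19}. Under a nonsignalling strategy, the failure probability of a test depends only on its own pair of queries. Each pair lies in exactly one triple with sum zero, so the three average failure probabilities add up to at least $1$. Hence $\rNS(G)\le2/3$.

If $x_1+x_2+x_3\ne0$, the vectors $c_{ij}$ are distinct, so any two are linearly independent. The uniform distribution on winning responses then has as its pair marginals the uniform distributions on the solutions of the single tests, and its single marginals are uniform. Lemma~\ref{l:achieve} below now gives $E(G)\le-\ln(1-1/N)$. The gap is constant, yet the exponent is exponentially small in the response length $d$.
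\end{example}

\section{Exponents for Uniform Queries}\label{s:results}
For $P$ with full support, define
\[
\Lambda:=\max_{x\in\cX}\frac{\Pr(X_i=x_i\text{ for some }i)}{P(x)}.
\]
For a uniform game of size $N$, we have $\Lambda\le mN^{m-1}$.

\begin{theorem}\label{t:upper}
Let $G$ be an $m$-prover game with full support. For all $n\ge1$ and $0<\nu\le1$,
\[
\rSNS\big(G^n,\rNS(G)+\nu\big)\le\exp\Big(-\frac{n\nu^2}{8\cdot12^m\Lambda}\Big).
\]
Moreover, \eqref{e:Gamma} holds with $\Gamma=1+3^m\Lambda$.
\end{theorem}

Our main construction shows that, for uniform games, both statements are optimal up to factors depending on $m$.

\begin{theorem}\label{t:lower}
Let $m\ge3$, $N\ge3$, $\kappa=m^25^{m+1}$ and $0<\ep\le1/(2\kappa)$. There is a uniform $m$-prover game $G$ of size $N$ with $\rNS(G)\le1-\ep$ such that
\[
E(G)\le\frac{4m\kappa^2\ep^2}{N^{m-1}},\qquad
\rSNS(G)\ge1-\frac{2\kappa\ep}{N^{m-1}}.
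\]
\end{theorem}

Thus, in this range, the infimum of $E(G)$ over uniform games of size $N$ with $\rNS(G)\le1-\ep$ is
\[
\Theta_m\big(\ep^2/N^{m-1}\big).
\]
The best constant in~\eqref{e:Gamma} for uniform games of size $N$ is $\Theta_m(N^{m-1})$. Even with this best constant, the bound $\ep^2/(C_m\Gamma^2)$ falls short by a factor of order $N^{m-1}$.

The games of Theorem~\ref{t:lower} have long responses. To study short ones, let $E_{m,q}(\ep)$ be the infimum of $E(G)$ over uniform $m$-prover games of all sizes with $|\cU_i|\le q$ and $\rNS(G)\le1-\ep$.

By a {\em hypergraph} we mean a tuple of edge sets $H_k\subseteq[N]^{\cM\setminus\{k\}}$, $k\in\cM$. A {\em simplex} is a point $x\in[N]^m$ with $x_{-k}\in H_k$ for every $k$. Consider all hypergraphs, for all $N$, from which at least $\ep N^{m-1}$ edges must be deleted to destroy every simplex. Let $\delta_m(\ep)$ be the infimum, over these, of the fraction of points that are simplices. The simplex removal lemma~\cite{RS78,NRS06,RSk06,Gow07}, which implies Szemer\'edi's theorem, says that $\delta_m(\ep)>0$. The construction of Ruzsa and Szemer\'edi from Behrend's sets~\cite{Beh46,RS78} (see~\cite{Alo02}) gives an absolute constant $c_0>0$ such that, for small $\ep$,
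\begin{align}\label{e:Behrend}
\delta_3(\ep)\le\ep^{c_0\ln(1/\ep)}.
\end{align}

\begin{theorem}\label{t:removal}
Let $m\ge3$ and $0<\ep<1$.
\begin{enumerate}
\item[(i)] For every $q$, we have $E_{m,q}(\ep)>0$.
\item[(ii)] If $q\ge2^{m^2-4}$, then $E_{m,q}(\ep/m^2)\le-\ln\big(1-\delta_m(\ep)\big)$.
\item[(iii)] There is an absolute constant $c>0$ such that $E_{m,q}(\ep)\le\ep^{c\ln(1/\ep)}$ for all $q\ge32$ and all sufficiently small $\ep$.
\end{enumerate}
\end{theorem}

Our proof of (i) uses a removal lemma. By (ii), any proof of (i) also proves the simplex removal lemma.

\section{Proof of Theorem~\ref{t:upper}}\label{s:upper}
The change of measure in~\cite{TW19} produces a distribution for one copy of the game that signals very little. We round it to a nonsignalling strategy in two steps. The first enforces the nonsignalling equalities and allows some probabilities to become negative. The second removes the negative mass at a cost of $\Lambda$ per unit. The negative mass will be linear in the divergence, rather than of the order of its square root, and this is why the exponent is linear in $1/\Lambda$.

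\begin{lemma}[{\cite[Lemma 5 and proof of Theorem 4]{TW19}}]\label{l:TW}
If $\rSNS(G^n,\Delta)>e^{-n\delta}$, there are a distribution $\tilde P$ on $\cU\times\cX$ and channels $Q_\cA(u_\cA|x_\cA)$ such that $\EE_{\tilde P}[\omega]\ge\Delta$ and
\[
D(\tilde P_{U_\cA X}\|PQ_\cA)\le\delta\quad\text{for all }\cA\subsetneq\cM.
\]
\end{lemma}
Here one takes $Q_\cA=\tilde P_{U_\cA|X_\cA}$. The divergence then equals the quantity $I(\tilde U_\cA\wedge\tilde X_{\cA^c}|\tilde X_\cA)+D(\tilde P_X\|P)$ that is bounded in~\cite{TW19}.

We give every prover an extra response $\bot$, on which the verifier rejects. This does not change $\rNS$, since a prover can replace $\bot$ by a fixed response. A {\em signed strategy} is a real function $S(u|x)$ on the enlarged alphabets that sums to $1$ for every $x$, and for which each marginal $S(u_\cA|x)$ depends on $x$ only through $x_\cA$.

\begin{lemma}\label{l:signed}
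Let $R_\cA(u_\cA|x_\cA)$, $\cA\subseteq\cM$, be real functions on the original alphabets with $R_\emptyset=1$. For $u_\cA\in\cU_\cA$, put
\begin{align}\label{e:signed}
S(u_\cA,\bot_{\cA^c}|x):=\sum_{\cA\subseteq\cB\subseteq\cM}(-1)^{|\cB\setminus\cA|}R_\cB(u_\cA|x_\cB).
\end{align}
Then $S$ is a signed strategy, and $S(u|x)=R_\cM(u|x)$ for $u\in\cU$.
\end{lemma}
\begin{proof}
Sum over the response of prover $k$. For $k\notin\cA$, a term with $k\in\cB$ occurs once for the response $\bot$, and once with the opposite sign for the remaining responses together. What is left is~\eqref{e:signed} with $\cM\setminus\{k\}$ in place of $\cM$. By induction, each marginal depends only on the queries of its own provers, and the total mass is $R_\emptyset=1$.
\end{proof}

The second step is the following lemma.

\begin{lemma}\label{l:repair}
Let $P$ have full support, let $S$ be a signed strategy, and let $s(x)=\sum_uS^-(u|x)$. Then
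\[
\rNS(G)\ge\EE\Big[\sum_u\omega(X,u)S^+(u|X)\Big]-\Lambda\,\EE[s(X)].
\]
\end{lemma}
\begin{proof}
For a query $y$ and a response $v$, let $T_{y,v}$ be the operation in which each prover $i$ with $x_i=y_i$ overwrites its response by $v_i$. It is local, so it maps signed strategies to signed strategies. For each $x$ it takes the image of a signed measure under a map, so it increases neither the $\ell_1$ norm nor the negative mass. Consequently,
\[
Z\mapsto\frac{S+\sum_{y,v}S^-(v|y)\,T_{y,v}Z}{1+\sum_ys(y)}
\]
is a contraction of the affine space of signed strategies in the norm $\max_x\|Z(\cdot|x)\|_1$. Let $Z$ be its fixed point.

Write $y\sim x$ if $y_i=x_i$ for some $i$, and let $L(x)=\sum_{y\sim x}s(y)$. If $y\not\sim x$, then $T_{y,v}Z(\cdot|x)=Z(\cdot|x)$. If $y=x$, then $T_{y,v}Z(\cdot|x)$ is the unit mass at $v$, and these terms together contribute $S^-(\cdot|x)$. The fixed point equation therefore reads
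\begin{multline*}
(1+L(x))Z(\cdot|x)=S^+(\cdot|x)\\
+\sum_{y\sim x,\,y\ne x}\ \sum_vS^-(v|y)\,T_{y,v}Z(\cdot|x).
\end{multline*}
If $z$ is the negative mass of $Z(\cdot|x)$, this gives $(1+L(x))z\le L(x)z$, so $z=0$. Thus $Z$ is a nonsignalling strategy, and the same equation gives $Z\ge S^+/(1+L)$.

Let $W(x)=\sum_u\omega(x,u)S^+(u|x)$. Since $W\le1+s\le1+L$, the strategy $Z$ wins on $x$ with probability at least
\[
\frac{W(x)}{1+L(x)}\ge W(x)-L(x).
\]
Finally, $\EE[L(X)]=\sum_ys(y)\Pr(X\sim y)\le\Lambda\,\EE[s(X)]$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{t:upper}}
Let $\Delta=\rNS(G)+\nu$ and suppose that $\rSNS(G^n,\Delta)>e^{-n\delta}$. Take $\tilde P$ and $Q_\cB$ from Lemma~\ref{l:TW}. Put $p(u|x)=\tilde P(u,x)/P(x)$, $Q_\cM=p$, and
\[
h_\cB(u_\cB|x)=\Big(\sqrt{p(u_\cB|x)}-\sqrt{Q_\cB(u_\cB|x_\cB)}\Big)^2.
\]
The squared Hellinger distance is at most the divergence, so $\EE\big[\sum_{u_\cB}h_\cB(u_\cB|X)\big]\le\delta$ for every $\cB$.

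Let $\gamma=\nu/2$ and $\eta=4^{-m}\gamma$. For $a,b\ge0$ and $h=(\sqrt a-\sqrt b)^2$, we have
\begin{align}\label{e:pointwise}
|a-b|\le2\sqrt{ah}+h\le\eta a+2h/\eta.
\end{align}
Apply Lemma~\ref{l:signed} to $R_\cB=c_\cB Q_\cB$, where $c_\cB=1-\gamma+\gamma2^{-|\cB|}\le1$. For $\cA\ne\cM$, the binomial theorem gives
\[
\sum_{\cB\supseteq\cA}(-1)^{|\cB\setminus\cA|}c_\cB=\gamma2^{-m}.
\]
Replace each $Q_\cB$ in~\eqref{e:signed} by the corresponding marginal of $p$, and bound the errors by~\eqref{e:pointwise}. This yields
\begin{multline*}
S(u_\cA,\bot_{\cA^c}|x)\ge(\gamma2^{-m}-2^m\eta)\,p(u_\cA|x)\\
-\frac2\eta\sum_{\cB\supseteq\cA}h_\cB(u_\cA|x).
\end{multline*}
The first term vanishes, and the entries of $S$ with $\cA=\cM$ are nonnegative. There are $3^m$ pairs $\cA\subseteq\cB$, so $\EE[s(X)]\le2\cdot12^m\delta/\gamma$. By Lemma~\ref{l:repair},
\[
\rNS(G)\ge(1-\gamma)\Delta-2\cdot12^m\Lambda\delta/\gamma.
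\]
Since $\Delta\le\EE_{\tilde P}[\omega]\le1$, it follows that $\delta\ge\nu^2/(8\cdot12^m\Lambda)$. This proves the first claim.

For the second, let $p$ be a sub-nonsignalling strategy of value $1-\delta$, dominated by channels $Q_\cB$. Apply Lemma~\ref{l:signed} with $R_\cM=p$ and $R_\cB=Q_\cB$ otherwise. Each difference $R_\cB(u_\cB|x_\cB)-p(u_\cB|x)$ is nonnegative, and its expected total mass is at most $\delta$. For $\cA\ne\cM$ the signs in~\eqref{e:signed} sum to zero, so only these differences contribute. Hence $\EE[s(X)]\le3^m\delta$, and Lemma~\ref{l:repair} gives $\rNS(G)\ge1-\delta-3^m\Lambda\delta$. \qed

\section{Proof of Theorem~\ref{t:lower}}\label{s:lower}
We first prove a partial converse of Lemma~\ref{l:TW}, which reduces the task to one copy of the game. We then build a game whose tests force the responses to be slightly inconsistent on a diagonal of probability at most $N^{1-m}$. A single nonsignalling strategy must pay for this inconsistency on a constant fraction of the queries. In the repeated game, the provers pay only its square, and only on the diagonal.

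Call channels $Q_\cA(u_\cA|x_\cA)$, $\cA\subsetneq\cM$, {\em consistent} if $Q_\cB(u_\cA|x_\cB)=Q_\cA(u_\cA|x_\cA)$ whenever $\cA\subseteq\cB\subsetneq\cM$. The next proof completes a subnormalized strategy at a cost depending only on $m$. This idea comes from~\cite{HY19,HK20}; consistency makes our case an easy one.

\begin{lemma}\label{l:achieve}
Let $P$ have full support and let $(Q_\cA)$ be consistent. Suppose that $\omega=1$ almost surely under a distribution $\tilde P$, and that $D(\tilde P_{U_{-k}X}\|PQ_{-k})\le\delta$ for all $k\in\cM$. Then $E(G)\le\delta$.

In particular, suppose that every $x$ outside a set of probability $\beta<1$ admits a distribution on winning responses with marginals $Q_{-k}(\cdot|x_{-k})$, $k\in\cM$. Then $E(G)\le-\ln(1-\beta)$.
\end{lemma}
\begin{proof}
Fix $\delta'>\delta$. Let $\cG_n$ be the set of $(u^n,x^n)$ such that, for all $k$,
\[
\tilde P^n(u^n_{-k},x^n)\le e^{n\delta'}P^n(x^n)\,Q^n_{-k}(u^n_{-k}|x^n_{-k}).
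\]
By the law of large numbers, $\tilde P^n(\cG_n)\to1$. Put
\[
p_n(u^n|x^n)=e^{-n\delta'}\,\frac{\tilde P^n(u^n,x^n)}{P^n(x^n)}\,\mathbf 1[(u^n,x^n)\in\cG_n].
\]
The marginal of $p_n$ on $\cA$ is at most $Q^n_\cA$ when $|\cA|=m-1$, and hence for all $\cA\subsetneq\cM$ by consistency.

Apply Lemma~\ref{l:signed} to the repeated game, with $R_\cA=\alpha^{|\cA|}Q^n_\cA$ for $\cA\ne\cM$ and $R_\cM=\alpha^mp_n$, where $\alpha=1/(2m)$. For $\cA\ne\cM$, the right side of~\eqref{e:signed} is at least
\[
\alpha^{|\cA|}Q^n_\cA(u^n_\cA|x^n_\cA)\,\big(2-(1+\alpha)^m\big)\ge0.
\]
So $S$ is a nonsignalling strategy. It wins all copies with probability $\alpha^me^{-n\delta'}\tilde P^n(\cG_n)$, and thus $E(G)\le\delta'$.

For the last claim, condition $P$ on the complement of the exceptional set and respond with the given distributions.
\end{proof}

We now define the game. Let
\[
\gamma=\frac1{\lfloor1/(\kappa\ep)\rfloor},\qquad\theta=\frac{1-\gamma}m,\qquad K=\frac{2m}\gamma.
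\]
Then $\kappa\ep\le\gamma\le\min\{2\kappa\ep,1/2\}$, the integer $K$ is even, and $\theta K$ is an integer. Define permutations of $\ZZ_K=\{0,\dots,K-1\}$ by $\pi_0(a)=a$ and
\[
\pi_z(a)=\lfloor a/2\rfloor+\tfrac K2\big((a+z)\bmod2\big),\qquad z=1,2.
\]
The {\em label} of prover $i$ is $\tau_i=x_i\bmod3\in\{0,1,2\}$. Each label has probability at least $1/5$. Let $\cT\subset[N]$ be the set of multiples of $3$, and let $\cD=\{(t,\dots,t):t\in\cT\}$, so that $P(\cD)\le N^{1-m}$. For each unordered pair $e$ of provers, fix a prover $h(e)\notin e$.

The response of prover $i$ consists of:
\begin{itemize}
\item an element $a_i\in\ZZ_K$, for which we put $\sigma_i=\mathbf 1[a_i<\theta K]$;
\item for each $j\ne i$, bits $s_{ij},v_{ij}$ and an element $b_{ij}\in\ZZ_K$;
\item for each pair $e$ with $h(e)=i$, a table $w_e:\cT\to\FF_2$.
\end{itemize}
Write $b_i=\sum_{j\ne i}b_{ji}\in\ZZ_K$, and note that this is a function of $u_{-i}$. The verifier accepts if the following hold for every $i$.
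\begin{enumerate}
\item[(T1)] $\sum_{j\ne i}s_{ij}=\sigma_i+\mathbf 1[i=1]\pmod2$.
\item[(T2)] If $\tau_i=0$, then for every pair $e=\{i,j\}$,
\[
v_{ij}=w_e(x_i)+\tau_{h(e)}s_{ij}\pmod2.
\]
\item[(T3)] If $\tau_j=1$ for all $j\ne i$, then $b_i=a_i$. If $\tau_j=2$ for all $j\ne i$, then $b_i=\pi_{\tau_i}(a_i)$.
\end{enumerate}
Test (T2) is the relation of a PR box~\cite{PR94}, and it forces $s_{ij}=s_{ji}$ on $\cD$. There (T1) becomes Tseitin's parity system~\cite{Tse68}, which requires some $\sigma_i$ to be $1$. Test (T3) forces $a_i$ to be uniform, so that $\sigma_i=1$ has probability only $\theta<1/m$.

\begin{lemma}\label{l:sound}
This game has $\rNS(G)\le1-\gamma/\kappa$.
\end{lemma}
\begin{proof}
Let a nonsignalling strategy lose with probability $5^{-m}\lambda$. Conditioned on any vector of labels, it loses with probability at most $\lambda$.

We first bound the probabilities of $\sigma_i=1$ from below. Let $t$ be uniform on $\cT$, and fix $e=\{i,j\}$ and $z\in\{1,2\}$. Send $t$ to both $i$ and $j$, and send an independent uniform query with label $z$ to $h(e)$. The equation for $v_{ij}$ in (T2) involves only provers $i$ and $h(e)$. Their queries are distributed as in the game conditioned on their labels, so the equation fails with probability at most $\lambda$. The same holds for $v_{ji}$. Therefore
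\begin{align}\label{e:equal}
v_{ij}+v_{ji}=z(s_{ij}+s_{ji})\pmod2
\end{align}
fails with probability at most $2\lambda$.

The event~\eqref{e:equal} involves only provers $i$ and $j$, so it has the same probability on the query $(t,\dots,t)$. If it holds for both $z=1$ and $z=2$, then $s_{ij}=s_{ji}$. On this query, the equalities $s_{ij}=s_{ji}$ and the tests (T1) therefore all hold, except with probability at most $4\binom m2\lambda+m\lambda$. When they hold, summing (T1) over $i$ shows that $\sum_i\sigma_i$ is odd. Hence
\begin{align}\label{e:cover}
\sum_i\Pr(\sigma_i=1\mid\tau_i=0)\ge1-(2m^2-m)\lambda.
\end{align}

Next we bound each term from above. Fix $i$, and let $\mu_z$ be the law of $a_i$ given $\tau_i=z$; it does not depend on the other labels. For $z'=1,2$, let $\beta_{z'}$ be the law of $b_i$ given that all other provers have label $z'$; it does not depend on $\tau_i$. By (T3), for $z=0,1,2$,
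\[
\dv(\mu_z,\beta_1)\le\lambda,\qquad\dv(\pi_z\mu_z,\beta_2)\le\lambda,
\]
where $\pi\mu$ denotes the image of $\mu$ under $\pi$. So $\mu_0$ is within $2\lambda$ of both $\mu_z$ and $\pi_z\mu_z$, and thus $\dv(\mu_0,\pi_z\mu_0)\le4\lambda$. In particular, $\dv(\mu_0,\mu')\le4\lambda$ for $\mu'=(\pi_1\mu_0+\pi_2\mu_0)/2$.

For integers $0\le r\le K$, let $F_\mu(r)=\mu(\{a<r\})-r/K$. The measure $\mu'$ is the law of $\lfloor a/2\rfloor+\xi K/2$, where $a\sim\mu_0$ and $\xi$ is an independent fair bit. So $F_{\mu'}(r)$ equals $F_{\mu_0}(2r)/2$ for $r\le K/2$, and $F_{\mu_0}(2r-K)/2$ otherwise. It follows that
\[
\|F_{\mu_0}\|_\infty\le4\lambda+\tfrac12\|F_{\mu_0}\|_\infty,
\]
and hence $\Pr(\sigma_i=1\mid\tau_i=0)\le\theta+8\lambda$.

Together with~\eqref{e:cover}, this gives $\gamma\le(2m^2+7m)\lambda\le5m^2\lambda$. Thus $5^{-m}\lambda\ge\gamma/\kappa$.
\end{proof}

\begin{lemma}\label{l:complete}
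There are consistent channels $(Q_\cA)$ and a channel $p(u|x)$ that always wins, with the following properties for every $k$. Let $p_{-k}(\cdot|x)$ be the law of $u_{-k}$ under $p(\cdot|x)$. If $x\notin\cD$, then $p_{-k}(\cdot|x)=Q_{-k}(\cdot|x_{-k})$. If $x\in\cD$, then
\begin{gather*}
D\big(p_{-k}(\cdot|x)\,\|\,Q_{-k}(\cdot|x_{-k})\big)\le m\gamma^2,\\
(1-\gamma)\,p_{-k}(\cdot|x)\le Q_{-k}(\cdot|x_{-k}).
\end{gather*}
\end{lemma}
\begin{proof}
Given $x$, write $i\equiv j$ if $i=j$ or $x_i=x_j\in\cT$. There is a single equivalence class exactly when $x\in\cD$. We sample from $p(\cdot|x)$ as follows, using fresh randomness for every choice.
\begin{enumerate}
\item In each class, set at most one $\sigma_i$ to $1$. Each member is chosen with probability $\theta$ if $x\notin\cD$, and with probability $1/m$ if $x\in\cD$.
\item Choose each $a_i$ uniformly among the values that give $\sigma_i$. Choose $(s_{ij})$ uniformly subject to (T1) and to $s_{ij}=s_{ji}$ for $i\equiv j$.
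\item Choose the tables $w_e$ uniformly. Define $v_{ij}$ by (T2) if $\tau_i=0$, and put $v_{ij}=0$ otherwise.
\item For each $i$, choose $(b_{ji})_{j\ne i}$ uniformly subject to (T3).
\end{enumerate}
Fix $k$. We show that the system in step 2 is solvable, and that
\begin{quote}
$(*)$ the law of $u_{-k}$ given $\sigma_{-k}$ depends on $x$ only through $x_{-k}$.
\end{quote}

For step 2, consider the subsystem of equations that contain no variable $s_{kj}$. It is determined by $\sigma_{-k}$ and $x_{-k}$. It is solvable, because $s_{ik}$ occurs in it only in (T1) for $i$. Each of its solutions extends to the full system. Indeed, set $s_{kj}=s_{jk}$ for $j\equiv k$, $j\neq k$. If $x\notin\cD$, some $s_{kj}$ is still free and can be used to satisfy (T1) for $k$. If $x\in\cD$, then $\sum_i\sigma_i=1$, and (T1) for $k$ follows from the other equations. The fibres of a surjective affine map have equal sizes, so $(s_{ij})_{i\ne k}$ is uniform on the solutions of the subsystem.

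For step 3, condition on steps 1 and 2 and consider a pair $e$. If $h(e)\ne k$, the bits $v_{ij}$ with $e=\{i,j\}$ and $i\ne k$ are functions of the uniform table $w_e$, the bit $s_{ij}$, and $x_{-k}$. If $h(e)=k$, the table is not part of $u_{-k}$. Then $v_{ij}$ is a fair bit if $\tau_i=0$, and is zero otherwise. When $\tau_i=\tau_j=0$, the bits $v_{ij}$ and $v_{ji}$ are independent if $x_i\ne x_j$. They are equal if $x_i=x_j$, since then $s_{ij}=s_{ji}$.

For step 4 and $i\ne k$, the vector $(b_{ji})_{j\ne i,k}$ is uniform whatever the earlier choices were, because the share $b_{ki}$ is omitted. So, given $\sigma$ and $a_k$, the part of $u_{-k}$ considered so far has a law that depends only on $\sigma_{-k}$ and $x_{-k}$.

It remains to consider $(b_{jk})_{j\ne k}$. If (T3) imposes no condition for $k$, this vector is uniform and independent of the rest of $u_{-k}$. Otherwise, all other provers have nonzero labels, so $x\notin\cD$ and $\{k\}$ is a class. Then $a_k$ is uniform on $\ZZ_K$ and independent of $\sigma_{-k}$, and hence of the part of $u_{-k}$ considered so far. Since $b_k$ is the image of $a_k$ under a permutation, the vector is again uniform and independent of the rest. This proves $(*)$.

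Off $\cD$, the law of $\sigma_{-k}$ depends only on $x_{-k}$, and by $(*)$ so does the law of $u_{-k}$. Given $\cA\subsetneq\cM$ and $x\notin\cD$, we can change the coordinates outside $\cA$ to $1$, one at a time, without entering $\cD$. So $p(u_\cA|x)$ is the same for all $x\notin\cD$ with a given $x_\cA$. We take it as $Q_\cA(u_\cA|x_\cA)$. These channels are consistent.

Finally, let $x\in\cD$. By $(*)$, the divergence and the likelihood ratio in question are those between the two laws of $\sigma_{-k}$. On the $m-1$ unit vectors and the zero vector, these laws are
\[
(1/m,\dots,1/m,1/m)\quad\text{and}\quad(\theta,\dots,\theta,1-(m-1)\theta).
\]
The likelihood ratio is at most $1/(1-\gamma)$. We bound the divergence by the $\chi^2$-divergence. Since $\theta\ge1/(2m)$ and $1-(m-1)\theta\ge1/m$, the latter is at most
\[
\frac{2(m-1)\gamma^2}m+\frac{(m-1)^2\gamma^2}m\le m\gamma^2.\qedhere
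\]
\end{proof}

\paragraph*{Proof of Theorem~\ref{t:lower}}
Lemma~\ref{l:sound} gives $\rNS(G)\le1-\ep$. Take $p$ from Lemma~\ref{l:complete}, and apply Lemma~\ref{l:achieve} with $\tilde P(u,x)=P(x)p(u|x)$. This gives
\[
E(G)\le P(\cD)\,m\gamma^2\le4m\kappa^2\ep^2N^{1-m}.
\]
If we multiply $p(\cdot|x)$ by $1-\gamma$ for $x\in\cD$, we obtain a sub-nonsignalling strategy dominated by $(Q_\cA)$. Its value is $1-\gamma P(\cD)\ge1-2\kappa\ep N^{1-m}$. \qed

\section{Proof of Theorem~\ref{t:removal}}\label{s:removal}
With boundedly many responses, the marginals of a strategy can be rounded to finitely many values, which we regard as colours. For (i), a removal lemma turns colours that are compatible on most queries into colours that are compatible on all of them. For (ii), we go in the opposite direction and turn a hypergraph into a game whose tests conflict exactly on the simplices.

We use the following theorem of Austin and Tao. Fix finite sets $K_1,\dots,K_r$, each with at least two elements. A {\em colouring} of a finite set $V$ assigns an element of $K_j$ to every ordered $j$-tuple of distinct elements of $V$, for each $j\le r$. A property of colourings is {\em hereditary} if it is preserved by relabelling and by restriction to subsets.

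\begin{theorem}[{\cite[Theorem 1.5]{AT10}}]\label{t:AT}
For every hereditary property and $\xi'>0$, there are $n_0$ and $\zeta'>0$ such that the following holds. Let $V$ be coloured, with $|V|\ge n_0$, and suppose that the restrictions to all but a fraction $\zeta'$ of the $n_0$-subsets have the property. Then some colouring of $V$ with the property has the same restriction as the given one to all but a fraction $\xi'$ of the $r$-subsets.
\end{theorem}

We need a partite version that is valid for every $N$.

\begin{lemma}\label{l:removal}
Let $\cA$ range over the nonempty proper subsets of $\cM$. Let $\cK_\cA$ be finite sets with at least two elements, let $\cR\subseteq\prod_\cA\cK_\cA$, and let $\xi>0$. There is $\zeta>0$ such that the following holds for every $N$. Suppose that maps $f_\cA:[N]^\cA\to\cK_\cA$ satisfy $(f_\cA(x_\cA))_\cA\in\cR$ for all but a fraction $\zeta$ of $x\in[N]^m$. Then there are maps $f'_\cA$ such that $(f'_\cA(x_\cA))_\cA$ lies in $\cR$ for every $x$, and equals $(f_\cA(x_\cA))_\cA$ for all but a fraction $\xi$ of $x$.
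\end{lemma}
\begin{proof}
Take $r=m-1$ and $K_j=\prod_{|\cA|=j}\cK_\cA$, and list each $\cA$ in increasing order. Consider the following hereditary property: for every $m$-tuple $v$ of distinct elements, the $\cA$-components of the colours of the subtuples $v_\cA$ form a member of $\cR$. Take $n_0$ and $\zeta'$ from Theorem~\ref{t:AT} for $\xi'=\xi/(2m)$, and put $\zeta=\zeta'/(2n_0^m)$.

Let $V=[N]\times[J]$ with $J\ge\max\{n_0,m^2\}$. Give a $j$-tuple with first coordinates $t_1,\dots,t_j$ the colour $(f_\cA(t_1,\dots,t_j))_{|\cA|=j}$. With probability at least $1/2$, $m$ independent uniform elements of $V$ have distinct second coordinates. So a uniform $m$-tuple of distinct elements violates $\cR$ with probability at most $2\zeta$. By the union bound, a uniform $n_0$-subset fails the property with probability at most $\zeta'$.

Take the colouring given by Theorem~\ref{t:AT}. A uniform $m$-tuple with distinct second coordinates contains an altered $(m-1)$-subset with probability at most $2m\xi'=\xi$. Fix distinct second coordinates $l_1,\dots,l_m$ for which this bound holds conditionally. Let $f'_\cA(x_\cA)$ be the $\cA$-component of the new colour of $((x_i,l_i))_{i\in\cA}$.
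\end{proof}

\paragraph*{Proof of Theorem~\ref{t:removal}(i)}
By adding losing responses, we may assume that $\cU_i=[q]$. Let $\xi=\ep/8$. Choose $\eta$, the reciprocal of a positive integer, so that $\beta:=2^{m+1}q^m\eta$ satisfies $(q+1)^m\beta\le\ep/2$. Let $\cK_\cA$ be the set of maps $\cU_\cA\to\{0,\eta,2\eta,\dots,1\}$. Call $g:\cU\to[0,\infty)$ a {\em witness} for a tuple $(F_\cA)$ of such maps if
\[
|g(u_\cA)-F_\cA(u_\cA)|\le2\eta\quad\text{for all }\cA\subsetneq\cM\text{ and }u_\cA,
\]
where $F_\emptyset=1$. Let $\cR$ be the set of tuples that have a witness. Take $\zeta\le\xi$ from Lemma~\ref{l:removal}, and choose $\delta>0$ with $2^m\sqrt{2\delta}\le\eta\zeta$. Then $\delta$ depends only on $m$, $q$ and $\ep$.

Suppose that $G$ is uniform and $E(G)<\delta$. Take $\tilde P$ and $Q_\cA$ from Lemma~\ref{l:TW} with $\Delta=1$, and put $p(u|x)=\tilde P(u,x)/P(x)$. By Pinsker's inequality,
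\[
\EE\Big[\sum_{u_\cA}\big|p(u_\cA|X)-Q_\cA(u_\cA|X_\cA)\big|\Big]\le\sqrt{2\delta}.
\]
Let $f_\cA(x_\cA)$ be $Q_\cA(\cdot|x_\cA)$ rounded down to multiples of $\eta$. By Markov's inequality, $p(\cdot|x)$ is a witness for $(f_\cA(x_\cA))_\cA$ for all but a fraction $\zeta$ of $x$.

Take $f'_\cA$ from Lemma~\ref{l:removal}, and put $R_\cA(\cdot|x_\cA)=f'_\cA(x_\cA)$ and $R_\emptyset=1$. For each $x$, let $R_\cM(\cdot|x)$ be a witness for the new tuple. We can take this witness to be $p(\cdot|x)$ outside a set of queries of $P$-probability at most $2\xi$. That set has $\tilde P$-probability at most $2\xi+\sqrt{2\delta}\le3\xi$.

For $\cA\ne\cM$, the signs in~\eqref{e:signed} sum to zero, and each term is within $2\eta q^m$ of $R_\cM(u_\cA|x)$ up to its sign. So every entry of $S$ is at least $-\beta$. Add $\beta$ to every entry and divide by $1+(q+1)^m\beta$. The result is a nonsignalling strategy, and it shows that
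\[
\rNS(G)\ge\frac{1-3\xi}{1+\ep/2}>1-\ep.
\]
Hence $E_{m,q}(\ep)\ge\delta$. \qed

\paragraph*{Proof of Theorem~\ref{t:removal}(ii) and (iii)}
Let $(H_k)$ be a hypergraph from which at least $\ep N^{m-1}$ edges must be deleted to destroy all simplices. Let $\beta$ be its fraction of simplices; we may assume that $\beta<1$.

The query is uniform on $[N]^m$. Prover $i$ responds with a row of vectors $s_{ik}\in\FF_2^{m+2}$, $k\ne i$, whose sum is zero. There are $2^{(m+2)(m-2)}$ such responses. The column sum $y_k=\sum_{i\ne k}s_{ik}$ is a function of $u_{-k}$, and $\sum_ky_k=0$. For every $k$, the verifier tests that $y_k$ has the Hamming weight given in the following table.
\begin{center}
\begin{tabular}{c|cc}
 & $x_{-k}\in H_k$ & $x_{-k}\notin H_k$\\ \hline
$k=1$ & $m+1$ & $m-1$\\
$k\ge2$ & $1$ & $3$
\end{tabular}
\end{center}

On a simplex the tests cannot all pass, because $y_1$ would be a sum of $m-1$ vectors of weight $1$. Let a nonsignalling strategy lose with probability $\lambda$. The failure probability of test $k$ depends only on $x_{-k}$. Delete from each $H_k$ the edges on which this probability is at least $1/m$. This destroys every simplex, and by Markov's inequality it deletes at most $m^2\lambda N^{m-1}$ edges in total. Hence $\rNS(G)\le1-\ep/m^2$.

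Now suppose that $x$ is not a simplex. We find vectors $y_k$ with sum zero and the required weights. Name the standard basis vectors $e_2,\dots,e_m,f_1,f_2,f_3$. For $k\ge2$, put $y_k=e_k$ if $x_{-k}\in H_k$, and $y_k=e_k+f_1+f_2$ otherwise. Let $r$ be the number of vectors of the second kind, and put $y_1=\sum_{k\ge2}y_k$. Then $y_1$ has weight $m-1$ if $r$ is even, and $m+1$ if $r$ is odd.

If $r=0$, then $x_{-1}\notin H_1$, and this weight is the required one. If $r\ge1$ and the weight is wrong, take one $y_k$ of the second kind. Replace its summand $f_2$ by $f_3$ if $r$ is even, and by some $e_l$ with $l\ne k$ if $r$ is odd. This keeps the weight of $y_k$ and switches the weight of $y_1$ to the other value.

Apply one uniformly random permutation of the $m+2$ coordinates to all the $y_k$, so that each is uniform among the vectors of its weight. Then choose the array $(s_{ik})_{i\ne k}$ uniformly with row sums zero and column sums $y_1,\dots,y_m$. Deleting row $k$ is a bijection from these arrays to the responses $u_{-k}$ whose $k$th column sum is $y_k$. Indeed, the other column sums determine row $k$, and this row sums to zero because $\sum_ly_l=0$.

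Since $m\ge3$, each single entry of a uniform row is uniform. So such arrays exist, and $u_{-k}$ is uniform among the responses that pass test $k$. This law depends only on $x_{-k}$; call it $Q_{-k}$. For the same reason, its marginal on any smaller set of provers is uniform. Together with these uniform marginals, the channels $Q_{-k}$ are therefore consistent. Lemma~\ref{l:achieve} gives $E(G)\le-\ln(1-\beta)$, and taking the infimum over hypergraphs proves (ii).

For $m=3$, claim (iii) follows from (ii) and~\eqref{e:Behrend}. For $m>3$, add provers whose queries and responses the verifier ignores. This changes neither $\rNS(G)$ nor $E(G)$. \qed

\section{Discussion}
For uniform queries and a fixed number $m\ge 3$ of provers, the soft constraints of~\cite{TW19} lead to the correct order of the worst-case exponent, once they are rounded directly to a nonsignalling strategy. Our constants are exponential in $m$, and we have not tried to match them.

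For bounded responses, we have not determined the order of $E_{m,q}(\ep)$. The upper bound uses the simplex removal function, while the lower bound uses a coloured removal lemma and is not explicit. It would be interesting to know whether $E_{m,q}$ can also be bounded below in terms of $\delta_m$. Our construction needs $32$ responses, and we do not know whether three provers with binary responses admit an exponent that is polynomial in $\ep$ and independent of $N$.

\end{document}
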